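# Group Compliers and the Computational Limits of Instrumental Variables with Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under one-sided noncompliance, Vazquez-Bare (2023) identifies the direct effect on compliers with no treated peers by a Wald ratio, and gives two inequalities for testing the instrument. I ask how much more can be extracted from his model for groups of $N$ units. Outcomes are binary, every number of offers is randomized, and independence of peers' types is not imposed. Bounding the direct effect on compliers with *one* treated peer turns out to be intractable in the worst case. Any valid linear program in which the data enter linearly, and which has at most $2^{N^\gamma}$ inequalities, fails to exclude zero at some distribution whose sharp bounds lie in $[0.49,0.5]$. Here $\gamma>0$ is a constant and $N$ is large. There are also distributions at which the effect is point identified and estimable from polynomially many groups, but polynomial-time confidence intervals cannot reliably exclude zero unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The smallest linear description of the model's testable implications has size $2^{\Theta(N)}$. Without group compliers, size $O(N^8)$ suffices for both bounding and testing. For pairs, I give all the testable implications in closed form.

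## 1 Introduction

When an instrument does not point identify an effect, the usual response is to report sharp bounds and to test the model's implications. Both tasks reduce to linear programming over compliance types (Balke and Pearl, 1997). With spillovers the list of types is long, but one may hope that monotonicity and exchangeability shorten it enough.

The model of Vazquez-Bare (2023, Section 7.2), henceforth VB, is a favorable case for this hope. Under one-sided noncompliance, take-up is governed by one threshold per unit. Outcomes depend on peers only through the number treated. With a binary outcome, each group supplies just four counts. The new element is the *group complier*, who accepts an offer only when enough peers are also offered. This paper shows that group compliers make sharp analysis intractable. It has three main results.

First, I consider the direct effect on compliers with one treated peer. For large $N$, every valid linear bounding method of size at most $2^{N^\gamma}$ reports an interval containing $[0,1/2]$ at some distribution whose identified set lies in $[0.49,0.5]$ (Theorem 1). The instrument at this distribution is valid and strong. The result does not rely on any conjecture in complexity theory.

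Second, I determine how far VB's Proposition 3, on testing the instrument, can be improved. For pairs it can be completed in closed form (Proposition 2). For groups of size $N$ the smallest complete linear description has size $2^{\Theta(N)}$, even with auxiliary variables (Theorem 2).

Third, the obstacle extends beyond linear programming. It is NP-hard to tell whether the identified set is $\{1/2\}$ or $[0,1/2]$. Polynomially many groups contain the answer, but no polynomial-time procedure can extract it unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

These are worst-case results for growing $N$, with binary outcomes and without VB's independence of peers' types. They cannot hold without group compliers, because a program of size $O(N^8)$ is then sharp (Proposition 1).

The paper relates to work on bounds under interference. Acerenza et al. (2025) obtain sharp bounds by linear programming over the latent types of a small group. Nibbering and Oosterveen (2025) and Kormos, Lieli and Huber (2023) give analytic bounds under other assumptions. Kang and Imbens (2016) and DiTraglia et al. (2023) exclude spillovers in take-up, which is the tractable case here.

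It also relates to work on the complexity of causal bounds. Zaffalon et al. (2024) prove NP-hardness when the causal model is part of the input. Boushehrian et al. (2026) show that sharp analytic IV bounds need exponentially many terms as the number of outcome values grows. Counting terms does not rule out a small program with auxiliary variables, or a good approximation. The results below rule out both, in one monotone model with binary variables.

The proofs use known ideas. Links between instruments and Bell inequalities appear in Van Himbeeck et al. (2019). The complexity of correlation polytopes was established by Pitowsky (1991) and Fiorini et al. (2015). I use two lower bounds as stated below, due to Kaibel and Weltge (2015) and Kothari, Meka and Raghavendra (2017). Hiding a coloring by permuting colors and splitting values into random shares comes from zero-knowledge proofs (Goldreich, Micali and Wigderson, 1991; Ben-Or et al., 1988). Broadbent and Grilo (2022) use such hiding for a marginal problem. The contribution here is to realize these structures with monotone thresholds and anonymous counts, and to tie them to a complier effect.

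Section 2 gives the setup. Sections 3, 4 and 5 cover bounds, testing and inference. Section 6 concludes, and the appendix contains the proofs.

## 2 Setup

A group has $N$ units, with offers $Z_i$, treatments $D_i$ and outcomes $Y_i$. Let $T=\sum_iD_i$.

**Assumption 1 (Threshold model).** Unit $i$ has a threshold $\tau_i\in\{1,\dots,N,\infty\}$ and potential outcomes $Y_i(d,s)\in\{0,1\}$, and
$$D_i=Z_i\,\mathbf 1\Big\{\tau_i\le \sum_jZ_j\Big\},\qquad Y_i=Y_i(D_i,T-D_i).$$

**Assumption 2 (Design).** There is an arm for each $k=0,\dots,N$. In arm $k$, a uniformly random set of $k$ units is offered treatment, independently of all thresholds and potential outcomes.

This is VB's Assumption 7 with one-sided noncompliance and a binary outcome. A *population* is any joint distribution of the group's thresholds and potential outcomes.

### 2.1 Compliance Types and Observed Data

Units with $\tau_i=1$ are compliers (C), those with $\tau_i=\infty$ are never-takers (NT), and the rest are group compliers (GC). Let $c_k=\#\{i:\tau_i\le k\}$. Any nondecreasing sequence $c_1,\dots,c_N$ in $\{0,\dots,N\}$ can occur. Given $c_k=c$, the number treated in arm $k$ has the hypergeometric distribution
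$$h(t;c,k)=\binom ct\binom{N-c}{k-t}\Big/\binom Nk .$$

The researcher records $T$ and the number of outcomes equal to one among treated units, refusers and units without an offer. Let $P_k$ be the distribution of these four counts in arm $k$. The *law* $P=(P_0,\dots,P_N)$ has at most $(N+1)^5$ entries. It is *valid* if some population generates it. Let $\mathcal M_N$ be the polytope of valid laws, and let $d(P,P')$ be the largest total variation distance across arms.

Randomly relabeling the units changes neither the law nor the parameter defined next. Hence all populations below can be taken to be exchangeable, in which case labeled data carry no further information.

### 2.2 Causal Parameter and Bounding Methods

By the argument of VB's Corollary 1, $\mathbb E[Y_i(1,0)-Y_i(0,0)\mid \mathrm C]$ is a Wald ratio from arms 0 and 1. I study the next effect,
$$\theta=\mathbb E[Y_i(1,1)-Y_i(0,1)\mid \mathrm C]=\frac{\psi}{\mathbb E[c_1]},\qquad \psi=\mathbb E\sum_{i:\tau_i=1}\{Y_i(1,1)-Y_i(0,1)\}.$$
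Arm 1 identifies $\mathbb E[c_1]=N\,\mathbb P[\mathrm C]$. When this is positive, the identified set $\Theta(P)$ collects the values of $\theta$ over all populations with law $P$.

The *size* of a polyhedron is the least number of inequalities in a linear system that projects onto it. Equalities and auxiliary variables are free. Affine images, preimages and slices do not increase size, and the size of an intersection is at most the sum of the sizes.

**Definition 1 (Linear bounding method).** A linear bounding method is a polyhedron $Q$ that contains the pair $(P,\psi)$ of every population. At a valid law $P$ it reports $\{\psi/\mathbb E[c_1]:(P,\psi)\in Q\}$.

This covers the Balke–Pearl program, all its linear reformulations and relaxations, and analytic bounds that are maxima or minima of linear expressions. The method may depend on $N$ in any way, and it need not detect invalid laws.

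## 3 Bounding the Direct Effect

Exchangeability does simplify the problem when there are few types.

**Proposition 1 (Upper bounds).** Under Assumptions 1 and 2, suppose the thresholds are known to lie in a given set of $\ell$ values. Then the set of attainable pairs $(P,\psi)$ has size at most $(N+1)\binom{N+4\ell-1}{N}$. This is $O(N^8)$ without group compliers and $2^{O(N)}$ in general.

To see what group compliers add, suppose that $c_k=\alpha_k+x_k$ for a known $\alpha_k$ and a latent bit $x_k$. Suppose also that all units have the same outcome $y_t$ whenever $t$ units are treated. Then
$$P_k[T=t,\text{ all }Y_i=1]=h(t;\alpha_k,k)\,\mathbb E[y_t]+\{h(t;\alpha_k+1,k)-h(t;\alpha_k,k)\}\,\mathbb E[x_ky_t].\tag{1}$$
The data thus give the joint distribution of one $x_k$ and one $y_t$ at a time. The number of offers and the number of takers act as the two measurement settings of a Bell experiment. The question is then which joint distributions of all the bits fit these pairs.

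The next lemma turns this observation into an exact formula for an identified set. Take a graph with $n$ vertices and a nonempty edge set $\mathcal E$, and let $q\in\{2,4\}$. A *coloring* is any map from the vertices to $q$ colors. It *cuts* an edge if the endpoints receive different colors. For $p\in[0,1]^{\mathcal E}$, let $\lambda(p)\in[0,1]$ be the largest total mass of a nonnegative measure $\nu$ on colorings such that
$$\nu(e\text{ is cut})\le p_e,\qquad \nu(e\text{ is not cut})\le 1-p_e\qquad\text{for all }e\in\mathcal E.\tag{2}$$
This is a version of the noncontextual fraction of Abramsky, Barbosa and Mansfield (2017).

**Lemma 1 (Encoding a graph).** There is an absolute constant $\kappa$ such that, under Assumptions 1 and 2 and for every $N\ge\kappa n^8$, there is an affine map $p\mapsto P^p$ from $[0,1]^{\mathcal E}$ into $\mathcal M_N$ with the following properties.

(a) Each $P^p$ has $\mathbb P[\mathrm C]\ge1/8$, and
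$$\Theta(P^p)=\Big[\frac{1-\lambda(p)}2,\ \frac12\Big].$$

(b) If a population with compliers has a law within distance $\varepsilon$ of $P^p$, then its $\theta$ is within $N^\kappa\varepsilon$ of this interval.

(c) For $p=(1,\dots,1)$, the law $P^p$ can be computed and sampled in time polynomial in $N$.

Part (b) shows that the construction does not depend on exponentially rare events.

**Theorem 1 (Small programs cannot sign the effect).** For every $\delta\in(0,1/2)$ there is $\gamma>0$ such that the following holds for all large $N$, under Assumptions 1 and 2. For every linear bounding method of size at most $2^{N^\gamma}$, there is a valid law $P$ with $\mathbb P[\mathrm C]\ge1/8$ such that
$$\Theta(P)\subseteq[\tfrac12-\delta,\tfrac12],$$
while the interval that the method reports at $P$ contains $[0,\tfrac12]$.

**Remark 1 (Spillover effects).** Lemma 1 and Theorems 1 and 3 also hold for the spillover effect $\mathbb E[Y_i(0,2)-Y_i(0,1)\mid\mathrm C]$. The only change to the proof is noted in Step 8 of Appendix A.2.

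## 4 Testing Instrument Validity

### 4.1 Pairs

In this subsection $N=2$, outcomes may be real valued, and the units are labeled. The researcher observes all four assignments $z\in\{00,10,01,11\}$, and no unit is treated without an offer.

Fix a dominating measure. Under assignment $z$, let $f_z$, $g_z$ and $\tilde g_z$ be the subdensities of $(Y_1,Y_2)$ on the events $D=(0,0)$, $D=(1,0)$ and $D=(0,1)$. Define
$$F_z=\int f_z,\qquad A=\int\min(g_{10},g_{11}),\qquad B=\int\min(\tilde g_{01},\tilde g_{11}),$$
$$U=\int\min(f_{10},f_{01}),\qquad V=\int\min(f_{00},\,f_{10}+f_{01}-f_{11}).$$
Let $S=\mathbb P[D\ne(1,1)\mid Z=(1,1)]$.

**Proposition 2 (All testable implications for pairs).** The observed distributions are generated by the threshold model with independent offers if and only if
$$f_{11}\le\min(f_{10},f_{01}),\qquad \max(f_{10},f_{01})\le f_{00}\qquad\text{a.e.},\tag{3}$$
and
$$S\le\min\{A+F_{10},\ B+F_{01},\ A+B+U,\ V\}.\tag{4}$$

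VB's Proposition 3 is the second inequality in (3) with the peer's outcome integrated out. Condition (4) adds restrictions of a different kind.

For example, suppose that a single offer is accepted with probability $1/2$, and that under two offers exactly one randomly chosen unit accepts. Let outcomes be one under two offers and zero otherwise. Then (3) holds and the implied type shares are nonnegative, but $S=1>1/2=A+F_{10}$.

### 4.2 Larger Groups

No comparably short description exists in general.

**Theorem 2 (Exponential size).** Under Assumptions 1 and 2, for $N\ge16$,
$$(3/2)^{\lfloor N/8\rfloor}\ \le\ \operatorname{size}(\mathcal M_N)\ \le\ (N+1)\,2^{5N+3}.$$
Moreover, for some $\beta>0$ and all large $N$, there is an invalid law whose restriction to any $\lfloor\beta N\rfloor$ arms agrees with a valid law.

Inequalities in the style of Kitagawa (2015), including VB's, compare two arms at a time. By the last statement, a complete list must include restrictions that involve a positive fraction of all arms at once.

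## 5 Estimation and Inference

Suppose that $G$ independent groups are observed in each arm. Call a confidence interval *valid* if it covers $\theta$ with probability at least $0.95$ in every population with $\mathbb P[\mathrm C]\ge1/8$.

**Theorem 3 (Estimable, but not in polynomial time).** Let Assumptions 1 and 2 hold.

(a) It is NP-hard to decide whether $\Theta(P)=[0,1/2]$, given a valid rational law $P$ with $\mathbb P[\mathrm C]\ge1/8$ and the promise that otherwise $\Theta(P)=\{1/2\}$.

There is also a family $\mathcal H$ of valid laws, each with $\mathbb P[\mathrm C]\ge1/8$ and $\Theta(P)=\{1/2\}$, for which the following hold.

(b) Some valid interval lies within $N^{\kappa'}/\sqrt G$ of $1/2$ with probability at least $0.95$ at every law in $\mathcal H$. Here $\kappa'$ is an absolute constant.

(c) Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Take any valid interval computable in randomized time polynomial in $N$ and $G$, and any polynomial sample size $G(N)$. At infinitely many laws in $\mathcal H$, the interval contains zero with probability at least $0.9$.

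The failure in (c) is due to computation alone. The instrument is strong, the effect is point identified, and by (b) a polynomial sample is large enough.

## 6 Conclusion

In VB's model under one-sided noncompliance, the complier effect with no treated peers is a Wald ratio. With one treated peer and no further assumptions, even deciding whether zero can be excluded is NP-hard. Ruling out group compliers restores a sharp program of polynomial size.

The constants in Lemma 1 are large, and the results do not imply that small households are hard to analyze. The hard populations also have outcomes that are irregular in the number of treated peers. I do not know whether monotone or smooth responses restore tractability.

## Appendix A: Proofs of Main Results

I use two facts about the hypergeometric distribution. Write $\mathbb E_k$ for expectation in arm $k$. For $k\ge1$ and $k\ge2$ respectively,
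$$\mathbb E[c_k]=\frac Nk\,\mathbb E_k[T],\qquad \mathbb E[c_k(c_k-1)]=\frac{N(N-1)}{k(k-1)}\,\mathbb E_k[T(T-1)].\tag{5}$$
If $c<N$ and $h(t;c,k)>0$, taking ratios of binomial coefficients gives
$$h(t;c+1,k)-h(t;c,k)=h(t;c,k)\,\frac{t(N+1)-k(c+1)}{(c+1-t)(N-c)}.\tag{6}$$

### A.1 Proof of Proposition 1

For $t=0,\dots,N$, let the *$t$-histogram* count the units with each value of $(\tau_i,Y_i(0,t),Y_i(1,t-1))$, with undefined entries set to zero. There are at most $\binom{N+4\ell-1}{N}$ such histograms. In any arm, the probability of a cell with $T=t$ depends on the group only through its $t$-histogram. Also, $\psi$ is linear in the distributions of the 1-histogram and the 2-histogram.

Take as variables one probability distribution over $t$-histograms for each $t$. Require that they all induce the same distribution of the threshold histogram. The only inequalities are the nonnegativity constraints, and every population gives a solution.

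Conversely, take a solution. Draw the threshold histogram, then draw the $t$-histograms independently given it, and allocate the outcomes to units with the matching thresholds. Different values of $t$ involve different potential outcomes, so this defines a population with the required $(P,\psi)$. The two special cases are $\ell=2$ and $\ell=N+1$. ∎

### A.2 Proof of Lemma 1

Steps 1–5 construct the law and attain every point of the interval. Steps 6–9 prove (b), whose case $\varepsilon=0$ completes (a).

**Step 1: latent bits and checks.** Let $M=2000n^2$ and $R=M^2$. Introduce *chain bits* $w_1,\dots,w_R$, and write $u=w_{R-1}$ and $v=w_R$.

Introduce also a coloring $b$ and, for each edge $e$ with endpoints $e_1,e_2$, two colors $a_{e,1},a_{e,2}$. Each color is written with one or two bits. Call these the *core bits*. There are at most $2n^2$ of them.

A *check* is a set $J$ of at most five bits, with a prescribed distribution $\mu_J$:

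- $\{w_1\}$ and $\{w_2\}$: a fair bit.
- $\{w_j,w_{j+2}\}$ for $j\le R-2$: two equal fair bits.
- $\{u,a_{e,1},a_{e,2}\}$: $u$ is fair. If $u=0$, the colors are independent and uniform. If $u=1$, they form a uniform unequal pair with probability $p_e$, and a uniform equal pair otherwise.
- $\{v,a_{e,j},b(e_j)\}$ for $j=1,2$: $v$ is fair. If $v=0$, the colors are independent and uniform. If $v=1$, they are equal and uniform.

Each $\mu_J$ is affine in $p$. The following two joint distributions satisfy all the checks. In both, the odd chain bits equal $u$, the even chain bits equal $v$, and the two cases have probability $1/2$ each.

The *opposed* distribution exists for every $p$:

- If $(u,v)=(1,0)$, draw each pair $(a_{e,1},a_{e,2})$ as prescribed for $u=1$, and draw $b$ uniformly and independently.
- If $(u,v)=(0,1)$, draw $b$ uniformly and set $a_{e,j}=b(e_j)$.

The *aligned* distribution exists when some random coloring cuts each edge $e$ with probability $p_e$:

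- If $(u,v)=(1,1)$, let $b$ be that coloring with its colors permuted uniformly at random, and set $a_{e,j}=b(e_j)$.
- If $(u,v)=(0,0)$, draw all colors independently and uniformly.

**Step 2: shares, arms and totals.** Split each bit $\xi$ into two *shares* $(\zeta,\zeta\oplus\xi)$, using a fresh fair bit $\zeta$. A *pattern* $\sigma$ for check $J$ is a value of its $2|J|$ shares. Give each share its own even arm $k$, and each pair $(J,\sigma)$ its own total $t$, as follows.

- The shares of $w_j$ get arms $40j$ and $40j+2$.
- The core shares get even arms in $(40R+2,\,40R+2M]$.
- The eight patterns of $\{w_1\}$ and $\{w_2\}$ get totals $0,2,3,\dots,8$. Total $0$ goes to pattern $(1,0)$ of $w_1$, and total $2$ goes to pattern $(0,0)$ of $w_2$.
- The patterns of $\{w_j,w_{j+2}\}$ get totals $20j,\dots,20j+15$.
- The remaining patterns, of which there are at most $3|\mathcal E|\,4^5\le M$, get totals in $[20R,\,20R+M)$.

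Let $x_k$ be the share assigned to arm $k$, and write $x_J$ for the shares of check $J$. Set $y_t=\mathbf 1\{x_J=\sigma\}$ if $t$ is assigned to $(J,\sigma)$. All other $x_k$ and $y_t$ are zero. In particular $y_1=0$.

Call $(k,t)$ *linked* if $k$ carries a share of the check to which $t$ belongs. Also call it linked if $k$ carries a share of $w_1$ or $w_2$ and $t\in\{0,2,\dots,8\}$. For every linked pair and $k'\in\{k,k+1\}$,
$$t\le k',\qquad |t-k'/2|\le10\sqrt{k'}.\tag{7}$$
The first inequality is immediate from the assignments. For the second, checks containing only chain bits have $|t-k'/2|\le42$ and $k'\ge40$. The other checks have $|t-k'/2|\le M+20$ and $k'\ge M^2$.

**Step 3: the population.** Let $K=40R+2M+1$ and $N\ge8K^2$. This holds when $N\ge\kappa n^8$ for a suitable $\kappa$. Let $m=\lceil N/2\rceil$ and $\alpha_k=m+k-2$. Given any joint distribution that satisfies the checks, set
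$$c_1=my_0,\qquad c_k=\alpha_k+x_k\ \ (2\le k\le K),\qquad c_k=c_K\ \ (k>K),\qquad Y_i(d,s)=y_{d+s}.$$
The sequence $c_k$ is nondecreasing, with $c_2=m$ and $c_K=\alpha_K<N$. So this is a population.

Its law depends only on the moments $\mathbb E[x_k]$, $\mathbb E[y_t]$ and $\mathbb E[x_ky_t]$, and is affine in them. For $k\ge2$ this follows from (1) and its analogue with $1-y_t$ in place of $y_t$. Arms 0 and 1 depend only on $\mathbb E[y_0]$, because $c_1=my_0$ and $y_1=0$.

These moments are determined by the checks. Each share has mean $1/2$. If $t$ is assigned to $(J,\sigma)$ and $\bar\sigma$ denotes the bits that $\sigma$ encodes, then
$$\mathbb E[y_t]=2^{-|J|}\mu_J(\bar\sigma),\qquad 
\mathbb E[x_ky_t]=\begin{cases}\sigma_k\,\mathbb E[y_t]&\text{if $x_k$ is a share of a bit in }J,\\ \tfrac12\,\mathbb E[y_t]&\text{if $x_k$ is any other share.}\end{cases}$$
The second case holds because a single share of a bit outside $J$ is a fair bit independent of $x_J$.

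Hence all joint distributions that satisfy the checks give the same law $P^p$, which is affine in $p$. It has $\mathbb E[c_1]=m/4\ge N/8$. The formulas above compute it and the opposed distribution samples it, which proves (c).

**Step 4: attaining the interval.** In these populations,
$$\theta=\mathbb P[y_2=1\mid y_0=1]=\tfrac12\,\mathbb P[v=0\mid u=1].$$
This is $1/2$ in the opposed case and $0$ in the aligned case.

Let $\nu$ attain $\lambda=\lambda(p)$, and let $p'$ be the vector of cut probabilities under $\nu/\lambda$. By (2), $p=\lambda p'+(1-\lambda)p''$ for some $p''\in[0,1]^{\mathcal E}$, where a term of weight zero is omitted. Mix the aligned population for $p'$ with the opposed population for $p''$, with weights $\lambda$ and $1-\lambda$. The mixture has law $P^p$. Since $\mathbb E[c_1]$ is the same in both components, it has $\theta=(1-\lambda)/2$. Mixing further with the opposed population for $p$ gives the rest of the interval.

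**Step 5: the coefficients in (1) are not too small.** Let $2\le k\le K$, $t\le k$ and $|t-k/2|\le10\sqrt k$. In falling factorials,
$$h(t;\alpha_k,k)=\binom kt\frac{(\alpha_k)_t\,(N-\alpha_k)_{k-t}}{(N)_k}.$$
Each of the $k$ factors in the numerator is at least $N/2-2K$. Therefore
$$h(t;\alpha_k,k)\ge\binom kt2^{-k}\Big(1-\frac{4K}N\Big)^K\ge\frac12\cdot\frac{e^{-4(t-k/2)^2/k}}{k+1}\ge\frac{e^{-400}}{2N}.$$
The middle inequality uses $N\ge 8K^2$, the standard entropy bound for binomial coefficients, and $\mathrm{KL}(s\,\|\,\tfrac12)\le4(s-\tfrac12)^2$.

Next, let $\rho=2(\alpha_k+1)-(N+1)$, which is $2k-3$ or $2k-2$. Then
$$2\{t(N+1)-k(\alpha_k+1)\}=(2t-k)(N+1)-k\rho.$$
This is nonzero because $0<k\rho<N+1$. By (6),
$$|h(t;\alpha_k+1,k)-h(t;\alpha_k,k)|\ge h(t;\alpha_k,k)/N^2.$$

**Step 6: recovering the thresholds.** Now take any population whose law is within $\varepsilon$ of $P^p$. Write $\approx$ and $\lesssim$ for equality and inequality up to an error $N^{O(1)}\varepsilon$, with absolute constants. A star marks quantities in the population of Step 3. We may assume that $\varepsilon$ is below any fixed negative power of $N$. Otherwise (b) is trivial for large $\kappa$, since $|\theta|\le1$.

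By (5), $\mathbb E[(c_k-\alpha_k)(c_k-\alpha_k-1)]\approx0$ for $2\le k\le K$. Likewise $\mathbb E[(c_k-\alpha_k)^2]\approx0$ when such an arm carries no share. Both integrands are nonnegative integers. So with probability $\approx1$, every such $k$ has $c_k=\alpha_k+x_k$, where $x_k\in\{0,1\}$ and $x_k=0$ on arms without a share.

Conditioning the population on this event changes its law, $\psi$ and $\mathbb E[c_1]$ by $\approx0$. We may therefore assume that the event has probability one. From here on, $x_k$ denotes $c_k-\alpha_k$.

**Step 7: recovering the checks.** Let $i^\circ$ be the first unit with the largest threshold. Since $c_K<N$, this unit is untreated in every arm $k\le K$. Define $y_t=Y_{i^\circ}(0,t)$.

Under $P^p$, all outcomes in a group agree. In the present population they therefore agree with probability $\approx1$, and for $k\le K$,
$$\mathbb E[y_t\,h(t;c_k,k)]\approx P^p_k[T=t,\text{ all }Y_i=1].\tag{8}$$
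Let $(k,t)$ be linked. Arm $k+1$ carries no share, so (7), (8) and Step 5 give $\mathbb E[y_t]\approx\mathbb E^*[y_t]$. Applying them to arm $k$ then gives
$$\mathbb E[x_ky_t]\approx\mathbb E^*[x_ky_t].\tag{9}$$

If $t$ is assigned to $(J,\sigma)$, it follows that $\mathbb P[y_t=1,\,x_J\ne\sigma]\approx0$. Hence
$$\mathbb P^*[x_J=\sigma]=\mathbb E^*[y_t]\approx\mathbb E[y_t]\lesssim\mathbb P[x_J=\sigma].$$
Both ends sum to one over $\sigma$, so
$$\mathbb P[x_J=\sigma]\approx\mathbb P^*[x_J=\sigma],\qquad \mathbb P\big[y_t\ne\mathbf 1\{x_J=\sigma\}\big]\approx0.\tag{10}$$
Define each chain bit and core bit as the sum modulo two of its shares. By (10), every check has distribution $\approx\mu_J$. In particular, $w_1=u$ and $w_2=v$ with probability $\approx1$.

**Step 8: recovering the compliers and their outcomes.** We have $\mathbb E[y_0]\approx1/4$. Arm 1 gives $\mathbb E[c_1]\approx m/4$ by (5), and $\mathbb E[y_0c_1]\approx m/4$ by (8) with $t=0$. Since $0\le c_1\le c_2=m$,
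$$\mathbb E|c_1-my_0|=\mathbb E[y_0(m-c_1)]+\mathbb E[(1-y_0)c_1]\approx0.$$

In arm 2, each pair of units is offered with probability at least $N^{-2}$. Take a complier $i$ and another unit $j$ with $\tau_j\le2$.

- If $\{i,j\}$ is offered, unit $i$ shows $Y_i(1,1)$ and unit $i^\circ$ shows $y_2$.
- If $\{j,i^\circ\}$ is offered, then $T=1$ and unit $i$ shows $Y_i(0,1)$.

Under $P^p$, outcomes always agree and are zero when $T=1$. So with probability $\approx1$, every complier has $Y_i(1,1)=y_2$ and $Y_i(0,1)=0$. (For Remark 1, offering two units other than $i$ with thresholds at most 2 gives $Y_i(0,2)=y_2$ in the same way.) Thus $\psi\approx m\,\mathbb E[y_0y_2]$, and
$$\theta\approx4\,\mathbb E[y_0y_2].$$

**Step 9: bounding the effect.** Consider the four shares of $w_1$ and $w_2$. By (9) and (10), up to errors $\approx0$, the two shares of either bit are uniformly distributed and independent of any single share of the other bit. So for every nonempty proper subset of the four shares, the expectation of $(-1)^{\text{their sum}}$ is $\approx0$. Fourier inversion on $\{0,1\}^4$ at the point $(1,0,0,0)$ gives
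$$\mathbb E[y_0y_2]\approx\frac{1-\mathbb E[(-1)^{w_1+w_2}]}{16}\approx\frac{\mathbb P[u\ne v]}8.$$

Define a measure on colorings by $\nu(\cdot)=2\,\mathbb P[b\in\cdot,\ u=v=1]$, and let $|\nu|$ be its mass. Since $u$ and $v$ have means $\approx1/2$, we obtain
$$\theta\approx\frac{1-|\nu|}2.$$

Outside an event of probability $\approx0$, $v=1$ implies $a_{e,j}=b(e_j)$ for all $e$ and $j$. Therefore
$$\nu(e\text{ is cut})\lesssim2\,\mathbb P[u=1,\ a_{e,1}\ne a_{e,2}]\approx p_e,$$
and similarly $\nu(e\text{ is not cut})\lesssim1-p_e$. Remove the excess mass from each of these $2|\mathcal E|$ events in turn. What remains satisfies (2), so $0\le|\nu|\lesssim\lambda(p)$. This proves (b). ∎

### A.3 Proof of Theorem 1

I use the MAX-CUT case of Corollary 1.3 of Kothari, Meka and Raghavendra (2017), in the following form.

> For every $\delta>0$ there is $\gamma'>0$ such that the following holds for all large $n$. Let $Q'$ be a polytope of size at most $2^{n^{\gamma'}}$ that contains the indicator vectors of all cuts of the complete graph on $n$ vertices. Then there are nonnegative edge weights $\omega$, summing to one, and a point $p\in Q'$ with $\omega\cdot p\ge(2-\delta)\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the largest weight of a cut.

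Apply Lemma 1 to the complete graph with $q=2$ and $n=\lfloor(N/\kappa)^{1/8}\rfloor$. Given a method $Q$, define
$$Q'=\{p\in[0,1]^{\mathcal E}:(P^p,0)\in Q\}.$$
Its size is at most $\operatorname{size}(Q)+n^2$. With $\gamma=\gamma'/9$, this is at most $2^{n^{\gamma'}}$ for large $N$. If $p$ is a cut vector, then $\lambda(p)=1$ and $0\in\Theta(P^p)$, so $p\in Q'$.

Take $\omega$ and $p\in Q'$ from the cited result. A random cut shows that $\mathrm{OPT}\ge1/2$, so $\omega\cdot p\ge1-\delta/2$. Since $\omega\cdot p\le1$, we also have $\mathrm{OPT}\le1/(2-\delta)\le2/3$. Every coloring therefore leaves weight at least $1/3$ uncut. For any $\nu$ satisfying (2),
$$\frac{|\nu|}3\le\sum_e\omega_e\,\nu(e\text{ is not cut})\le1-\omega\cdot p\le\frac\delta2.$$
Thus $\lambda(p)\le3\delta/2$, and $\Theta(P^p)\subseteq[1/2-\delta,1/2]$.

The reported set contains $0$ because $p\in Q'$. It contains $1/2$ because $1/2\in\Theta(P^p)$. It is convex, so it contains $[0,1/2]$. ∎

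### A.4 Proof of Proposition 2

*Necessity.* The functions $f_{00},f_{10},f_{01},f_{11}$ are subdensities of the outcome pair when nobody is treated. They correspond, in order, to all pairs, pairs in which unit 1 is not a complier, pairs in which unit 2 is not a complier, and pairs of never-takers. This gives (3).

Let $\varphi$ be the corresponding subdensity for pairs with no complier, and let $\eta=\int\varphi$. Then
$$\max(f_{11},\,f_{10}+f_{01}-f_{00})\le\varphi\le\min(f_{10},f_{01}).\tag{11}$$
Integrating gives $\eta\in I:=[F_{10}+F_{01}-V,\ U]$.

A pair of types (C, NT) shows the same treatments and outcomes under assignments $10$ and $11$. Pairs in which only unit 1 is a complier have probability $F_{01}-\eta$. So (C, NT) has probability at most $a:=\min(A,F_{01}-\eta)$. Similarly, (NT, C) has probability at most $b:=\min(B,F_{10}-\eta)$. Since $S$ is the probability that the pair contains a never-taker,
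$$S\le\eta+a+b.\tag{12}$$

Expanding the minima, (12) is equivalent to
$$S\le A+F_{10},\qquad S\le B+F_{01},\qquad \eta\in I':=[S-A-B,\ F_{10}+F_{01}-S].$$
The first two inequalities make $I'$ nonempty, and (3) makes $I$ nonempty. The two intervals then meet exactly when $S\le A+B+U$ and $S\le V$. So, given (3), condition (4) holds if and only if some $\eta\in I$ satisfies (12).

*Sufficiency.* Take such an $\eta$. Let $\varphi$ be a convex combination of the two bounds in (11) with integral $\eta$. Give the type pairs the following probabilities, with rows for unit 1.

| | C | GC | NT |
|---|---|---|---|
| **C** | $1-F_{10}-F_{01}+\eta$ | $F_{01}-\eta-a$ | $a$ |
| **GC** | $F_{10}-\eta-b$ | $\eta+a+b-S$ | $\int g_{11}-a$ |
| **NT** | $b$ | $\int\tilde g_{11}-b$ | $F_{11}$ |

The entries are nonnegative by (11), (12) and the definitions of $a$ and $b$. They sum to one because $S=F_{11}+\int g_{11}+\int\tilde g_{11}$.

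Assign subdensities to the outcome pair under each treatment vector as follows.

- For $(0,0)$, use $f_{11}$ on (NT, NT) and $\varphi-f_{11}$ on the other pairs without a complier. Use $f_{01}-\varphi$ when only unit 1 is a complier, and $f_{10}-\varphi$ when only unit 2 is. Use $f_{00}-f_{10}-f_{01}+\varphi$ on (C, C).
- For $(1,0)$, let $\chi=(a/A)\min(g_{10},g_{11})$, with $\chi=0$ if $A=0$. Use $\chi$ on (C, NT), $g_{11}-\chi$ on (GC, NT), and $g_{10}-\chi$ on the union of (C, C) and (C, GC).
- For $(0,1)$, proceed symmetrically.
- For $(1,1)$, use the observed subdensity on the pairs without a never-taker.

Each subdensity is nonnegative and has the mass of its event. Choose the remaining outcomes arbitrarily, and draw the four outcome pairs independently given the types. This reproduces the observed distributions. If those are symmetric in the two units, mixing the population with its mirror image makes the units exchangeable. ∎

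### A.5 Proof of Theorem 2

The upper bound is Proposition 1 with $\ell=N+1$. For the lower bound I use the theorem of Kaibel and Weltge (2015): the polytope $\mathrm{COR}(n)=\operatorname{conv}\{xx^\top:x\in\{0,1\}^n\}$ has size at least $(3/2)^n$.

Let $n=\lfloor N/8\rfloor\ge2$. Slice $\mathcal M_N$ by the following conditions, which are affine in $P$ by (5):

- $\mathbb E[(c_{3n}-3n)^2]=0$.
- $\mathbb E[(c_k-k+1)(c_k-k)]=0$ for $3n<k\le4n$.
- In arms $3n,\dots,4n$, all outcomes in a group agree with probability one.

In any population on this slice, $c_{3n}=3n$ and $c_{3n+j}=3n+j-1+x_j$, with $x_j\in\{0,1\}$ for $j=1,\dots,n$. A unit with the largest threshold is untreated in all these arms. Let $y_t$ be its potential outcome $Y(0,t)$, for $t=1,\dots,n$. Then (1) applies, with the bit $x_j$ in arm $3n+j$.

Arm $3n$ determines $\mathbb E[y_t]$, because $h(t;3n,3n)>0$. Equation (5) determines $\mathbb E[x_j]$. For $k=3n+j$ we have $h(t;k-1,k)>0$ and
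$$t(N+1)\le n(8n+8)<(3n+1)^2\le k^2.$$
By (6), the coefficient on $\mathbb E[x_jy_t]$ in (1) is nonzero. So all these moments are affine functions of $P$ on the slice.

Every $(x,y)\in\{0,1\}^{2n}$ is attained on the slice. Indeed, the sequence $c_k$ above is nondecreasing, and we may set $Y_i(d,s)=y_{d+s}$, with $y_t=0$ for the other totals.

Now impose $\mathbb E[x_j+y_j-2x_jy_j]=0$ for all $j$, which says that $x=y$. The image of the resulting slice under $P\mapsto(\mathbb E[x_jy_t])_{j,t}$ is $\mathrm{COR}(n)$. This proves the lower bound.

For the last claim, fix $r$ arms. In these arms, a threshold matters only through which of at most $r+1$ intervals contains it. By Proposition 1, the set of laws that agree with a valid law on every choice of $r$ arms has size at most
$$\binom Nr(N+1)\binom{N+4r+3}{4r+3}.$$
For $r=\lfloor\beta N\rfloor$ with $\beta$ small and $N$ large, this is less than $(3/2)^{\lfloor N/8\rfloor}$. The set contains $\mathcal M_N$, so it contains it strictly. ∎

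### A.6 Proof of Theorem 3

Apply Lemma 1 with $q=4$, $p=(1,\dots,1)$ and $N=\lceil\kappa n^8\rceil$. A measure satisfying (2) is then supported on proper 4-colorings. So $\lambda(p)=1$ if the graph is 4-colorable, and $\lambda(p)=0$ otherwise. The identified set is $[0,1/2]$ in the first case and $\{1/2\}$ in the second.

Deciding 4-colorability is NP-complete (Garey and Johnson, 1979), so (a) follows from Lemma 1(c). Let $\mathcal H$ consist of the laws obtained from graphs that are not 4-colorable.

For (b), let $\hat P$ be the empirical law. Each arm has at most $(N+1)^4$ cells. By the Cauchy–Schwarz inequality, its expected total variation error is at most $(N+1)^2/(2\sqrt G)$. Summing over arms and applying Markov's inequality shows that, with probability at least $0.95$,
$$d(\hat P,P)\le\varepsilon_G:=10(N+1)^3/\sqrt G.$$
Report the convex hull of the values of $\theta$ over populations with compliers whose law is within $\varepsilon_G$ of $\hat P$. This interval is valid. On the event above, all these laws are within $2\varepsilon_G$ of $P$. If $P\in\mathcal H$, Lemma 1(b) then places the interval within $2N^\kappa\varepsilon_G$ of $1/2$.

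For (c), suppose that the interval contains zero with probability less than $0.9$ at all but finitely many laws in $\mathcal H$. Given a large enough graph, simulate $G(N)$ groups per arm from $P^p$ and compute the interval. By Lemma 1(c) this takes polynomial time, and it does not require knowing a coloring.

If the graph is 4-colorable, some population with law $P^p$ has $\theta=0$. By validity, the interval then contains zero with probability at least $0.95$. If the graph is not 4-colorable, that probability is below $0.9$. A constant number of repetitions decides 4-colorability with error at most $1/3$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
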